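# A Computational Gap for Exact Recovery in Inhomogeneous Multilayer Networks under the Exponential-Time Kesten–Stigum Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inhomogeneous multilayer stochastic block model, each of $L$ networks on $n$ nodes is generated from its own noisy copy of a global partition. We study recovery of this partition with a fixed number $K$ of communities, layers of bounded average degree, and common known parameters. Let $\theta$ be the correlation between layer labels and global labels. We show that $(1+\varepsilon)B^{-1}\log n$ layers suffice for exact recovery in polynomial time, where $B$ is defined by belief propagation on a tree. For layers below the Kesten–Stigum threshold and any sufficiently small constant $\theta$, we show that $(1-\varepsilon)B^{-1}\log n$ layers require exponential time. This lower bound assumes that weak recovery in the ordinary block model takes exponential time below that threshold, and we prove that it is equivalent to this conjecture. Under the same conditions, $B$ is the best error exponent of efficient algorithms. For suitable parameters with $K\ge11$, or $K\ge5$ in the disassortative case, exhaustive search needs only $O(\theta^{-2}\log n)$ layers, whereas $B^{-1}\asymp\theta^{-4}$. Throughout the resulting gap, all but a polynomially small fraction of the labels can be found in polynomial time.

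## 1 Introduction

Optimal community detection usually has two stages. A spectral method labels all but a vanishing fraction of the nodes, and a likelihood ratio test at each node then corrects most of the remaining mistakes. In stochastic block models (SBMs) with a fixed number of communities, this scheme reaches the optimal error exponent and the exact recovery threshold [1, 11, 27]. The second stage is computationally trivial in these models.

Chen, Liu and Ma [6] carried this program to multilayer networks in which every layer has its own randomly perturbed copy of a global partition. For two communities and flipping probability $\rho=o(1)$, they found the minimax exponents and attained them in polynomial time. For constant $\rho$, their upper bounds need a consistent estimate in every layer, which does not exist at bounded degree. They also proposed an algorithm for $K$ communities, without analysis. We consider constant $\rho$, bounded degree and general $K$, and find that the second stage can become the computational bottleneck.

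For $a,b\in[K]$, put
$$\chi_a(b)=K\mathbf 1\{a=b\}-1,\qquad W_\alpha(a,b)=\frac{1+\alpha\chi_a(b)}K .$$
Fix $K\ge2$, $d>0$, $\theta\in(0,1)$ and $\lambda\in(-\frac1{K-1},1)\setminus\{0\}$. The global labels $z_1,\dots,z_n$ are independent and uniform on $[K]$. For each layer $\ell\in[L]$, labels and then edges are drawn independently:
$$\sigma^{(\ell)}_i\sim W_\theta(z_i,\cdot),\qquad A^{(\ell)}_{ij}\sim \mathrm{Bern}\Big(\frac{dK}{n}W_\lambda(\sigma^{(\ell)}_i,\sigma^{(\ell)}_j)\Big),\quad i<j. \tag{1}$$
This is the model of [6, Section 6] with $\theta=1-K\rho/(K-1)$. A single pair $(\sigma^{(\ell)},A^{(\ell)})$ follows the ordinary symmetric block model, which we denote by $\mathrm{SBM}(d)$. Its signal-to-noise ratio is $s=d\lambda^2$, and $s=1$ is the Kesten–Stigum (KS) threshold.

We observe the graphs and estimate $z$. The loss $\mathcal L(\hat z,z)$ is the proportion of misclassified nodes, minimized over permutations of $[K]$. *Exact recovery* means zero loss with probability $1-o(1)$.

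### 1.1 Main Contributions

Let $T$ be a Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring and root $o$, cut at depth $t\ge1$. Vertices of depth $t$ form the *boundary*, and the others are *interior*. Draw a uniform spin $\tau_o\in[K]$ and pass spins down the edges through $W_\lambda$. Give every interior vertex a mark $y_v\sim W_\theta(\tau_v,\cdot)$. Spins represent layer labels and marks represent global labels.

Let $\mathcal T$ be the tree together with all marks except $y_o$. Define
$$X_t=\mathbb E[\chi_{\tau_o}\mid\mathcal T]\in\mathbb R^K,\qquad B_t=-\log\mathbb E\sqrt{(1+\theta X_t(1))(1+\theta X_t(2))}. \tag{2}$$
Since $X_t$ is a bounded martingale, concavity shows that $B_t$ increases to a finite limit $B$. It is positive because $X_2(1)\neq X_2(2)$ with positive probability. For $s<1$ we show that
$$B=\frac{Ks}{4(1-s)}\,\theta^4\,(1+O(\theta))\qquad\text{as }\theta\to0. \tag{3}$$

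#### 1.1.1 The error of efficient algorithms

Let $L\to\infty$ with $L=O(\log n)$. For all parameters and every $\varepsilon>0$, a polynomial-time algorithm has loss at most $e^{-(1-\varepsilon)LB}$ with high probability (Theorem 4.1).

Our main result is the converse (Theorem 2.6). Assume the exponential-time KS conjecture, and let $s<1$ and $\theta\le\theta_0(K,d,\lambda)$. If $(1+\varepsilon)LB\le\log n$, then every algorithm with running time $O(e^{c_0n})$ has loss above $e^{-(1+\varepsilon)LB}$ with high probability. Under these conditions, the computational threshold for exact recovery is $L=B^{-1}\log n$, including the constant.

#### 1.1.2 A gap in the refinement stage

Whenever exhaustive search achieves weak recovery in one layer, $C\theta^{-2}\log n$ layers suffice for exact recovery (Theorem 4.2). This happens at some $s<1$ for every $K\ge11$ with $\lambda>0$, and for every $K\ge5$ with $\lambda<0$. For such parameters and small $\theta$, exact recovery is possible, and under the conjecture exponentially hard, when
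$$L\sim\beta\log n,\qquad C\theta^{-2}\le\beta<B^{-1}\asymp\theta^{-4}.$$
Initialization is easy throughout this range. Near its upper end, polynomial time leaves only $n^{\delta}$ mistakes, with $\delta$ as small as we like. Moreover, the lower bound on the error probability of a node persists when all other global labels are revealed.

#### 1.1.3 The assumption is necessary

We prove unconditionally that this lower bound for exact recovery, taken over all $s<1$ and small $\theta$, is equivalent to the exponential-time KS conjecture (Theorem 4.4).

### 1.2 Related Work

The model goes back to Paul and Chen [22]. Since [6], Yang, Lin and Sen [25] and Gong, Huang and Li [12] have studied its weak recovery threshold for binary labels, and Li [19] has given conditional computational lower bounds for weak recovery. Weak recovery of $z$ is easy in our regime.

Computational gaps are known or conjectured for a growing number of communities [7], for tensor block models [14], and for multilayer models whose layers have unknown signs [18]. There the obstruction is to find a rough estimate. We know of no earlier block model in which almost exact recovery is easy and exact recovery is possible but hard. Moitra and Wein [21] obtain sharp constant error probabilities for efficient tests in the spiked Wigner model, under a low-degree conjecture.

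The KS conjecture is due to Decelle, Krzakala, Moore and Zdeborová [8]. Weak recovery is efficient for $s>1$ [2], and it is sometimes possible by exhaustive search for $s<1$ [5]. Low-degree evidence for the conjecture appears in [4, 9, 23].

Our proofs borrow several ideas. We validate candidates on held-out edges, as in [9], and amplify success probabilities by blowing up sets, as in [3]. Lemma 2.5 uses the iteration behind weak regularity lemmas [10, 24]. Marcussen, Putterman and Vadhan [20] use a related regularity argument to describe efficient distinguishing of product distributions through a Hellinger distance. Lemma 2.2 is a form of robust non-reconstruction [15] with side information; see [13, 26] for related uniqueness theorems.

### 1.3 Paper Organization

Section 2 presents the lower bound and Section 3 describes the algorithm. Section 4 gives the upper bounds, the gap and the equivalence. Section 5 records what remains open. The longer proofs are in the appendices.

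### 1.4 Notation

For $f,g\in\mathbb R^K$, let $\langle f,g\rangle=K^{-1}\sum_af(a)g(a)$ and $|f|^2=\langle f,f\rangle$. Then $\langle\chi_a,\chi_b\rangle=\chi_a(b)$. A labeling is *balanced* if all class sizes are within $n^{2/3}$ of $n/K$. A uniform labeling is balanced with probability $1-e^{-\Omega(n^{1/3})}$.

The correlation of $x\in[0,1]^n$ with layer labels $\sigma$ is
$$r(x)=\frac1n\sum_jx_j\chi_{\sigma_j}\in\mathbb R^K .$$
Its coordinates $r_a(x)$ sum to zero.

Algorithms are randomized, may draw uniform integers, and have worst-case time bounds. They know $K,d,\lambda,\theta$. We take these parameters and $\beta$ to be rational, and $L=L(n)$ to be computable in polynomial time.

## 2 Computational Limits and Costs of Inhomogeneity

The hardness assumption concerns one graph, with no side information.

**Conjecture 2.1** (exponential-time KS conjecture for $(K,\lambda)$). For every $d$ with $d\lambda^2<1$ and every $\varepsilon>0$, there is $c>0$ such that every algorithm $\hat\sigma$ with running time $O(e^{cn})$ satisfies
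$$\limsup_{n\to\infty}\ \mathbb P\{\mathcal L(\hat\sigma(A),\sigma)\le1-1/K-\varepsilon\}<1,\qquad(\sigma,A)\sim\mathrm{SBM}(d).$$

This is stronger than excluding polynomial time. It is the form suggested by the extensive free energy barrier in [8].

### 2.1 An Idealized Testing Problem

Let $\nu$ be the law of $\mathcal T$, and let $\nu_a$ be its law given $y_o=a$. Bayes' rule gives
$$\frac{d\nu_a}{d\nu}=1+\theta X_t(a). \tag{4}$$
Thus $B_t$ is the Chernoff information between $\nu_1$ and $\nu_2$.

The rest of a layer carries further information about the boundary spins. To model it, pass each boundary spin independently through a channel $\Gamma$ from $[K]$ to a finite set. Let $X_t^\Gamma$ be the conditional mean of $\chi_{\tau_o}$ given $\mathcal T$ and the channel outputs. Define
$$\mathcal I(\Gamma)=\mathbb E\big|\mathbb E[\chi_\tau\mid u]\big|^2,\qquad\tau\text{ uniform},\quad u\sim\Gamma(\tau,\cdot).$$

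**Lemma 2.2** (weak boundary information is forgotten). *Let $s<1$ and $\kappa=(1+s)/2$. There are $\varepsilon_0,\theta_1>0$, depending only on $K,d,\lambda$, such that*
$$\mathbb E|X_t^\Gamma-X_t|^2\le\kappa^t$$
*whenever $t\ge1$, $\theta\le\theta_1$ and $\mathcal I(\Gamma)\le\varepsilon_0$. Moreover, (3) holds.*

*Proof.* See Appendix C. ∎

For a graph $A$, let $\mathcal T_i(A,z)$ consist of the edges with an endpoint at distance less than $t$ from $i$. Root it at $i$, and mark every node $j$ at distance $1,\dots,t-1$ with $z_j$. If these edges do not form a tree, use the one-vertex tree instead.

A layer can be generated, approximately, by **grafting** an independent tree onto another layer. Given $z$, a node $i$ and a label $a$, proceed as follows.

1. Generate a *base layer* $(\sigma^0,A^0)$ from $z$. Independently generate $(T,\tau,y)$ conditioned on $y_o=a$.
2. Set $\phi(o)=i$. Independently map every other interior vertex $v$ to a uniform node $\phi(v)\in\{j:z_j=y_v\}$, and every boundary vertex $v$ to a uniform node $\phi(v)\in\{j:\sigma_j^0=\tau_v\}$. Choose arbitrarily if the set is empty.
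3. Delete from $A^0$ all edges that meet the image of the interior. Add the images of the edges of $T$, ignoring loops and repetitions. Call the result $G(A^0,T,\phi)$.

**Lemma 2.3** (grafting). *Fix $t$. The following total variation bounds hold uniformly over balanced $z$.*

*(i) Let $A$ be a layer generated from $z$ with $z_i$ replaced by $a$. The laws of $(A,\mathcal T_i(A,z))$ and $(G,\mathcal T)$ are within $O(n^{-1/6})$.*

*(ii) Let $A$ be generated from $z$, and let $i\ne j$. The law of $(\mathcal T_i(A,z),\mathcal T_j(A,z))$ is within $O(n^{-1/6})$ of $\nu_{z_i}\otimes\nu_{z_j}$.*

*Proof.* See Appendix A.1. ∎

### 2.2 What a Fast Algorithm Can Learn about a Layer

For small $\theta$, the global labels do not help a fast algorithm to find the layer labels, even if it may make many guesses.

**Lemma 2.4** (no correlated list). *Assume Conjecture 2.1, and let $s<1$ and $\varepsilon>0$. There is $c=c(K,d,\lambda,\varepsilon)>0$ such that the following holds whenever $K\theta^2\le c$. If an algorithm with running time $O(e^{cn})$ receives $z$ and one layer $A$, and outputs a list $\mathcal X\subset[0,1]^n$, then*
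$$\mathbb P\Big\{\max_{x\in\mathcal X}|r(x)|\ge\varepsilon\Big\}\to0 .$$

*Proof.* See Appendix A.2. ∎

The next lemma is deterministic. Given a family of tests, it replaces a uniform node of class $a$ by the output of a channel that the tests cannot tell apart from it. The channel is weak unless the tests yield a correlated list.

**Lemma 2.5** (simulating a node of a given class). *Let $H\subset[0,1]^n$ be finite, with $n$ large. A list $\mathcal G\subset[0,1]^n$ with the following property can be computed from $H$ in time $\exp\{O(\sqrt n\log(2+|H|))\}$. For every balanced $\sigma$, there is a channel $\Gamma$ from $[K]$ to $[n]$ such that*
$$\Big|\sum_j\Gamma(a,j)h_j-\frac{\sum_{j:\sigma_j=a}h_j}{\#\{j:\sigma_j=a\}}\Big|=O(n^{-1/4})\quad\text{for all }h\in H,\ a\in[K], \tag{5}$$
$$\mathcal I(\Gamma)\le2K^{3/2}\max_{x\in\mathcal G}|r(x)|+O(n^{-1/4}). \tag{6}$$
*The implied constants depend only on $K$.*

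*Proof.* See Appendix A.3. ∎

### 2.3 Computational Lower Bound for Global Estimation

**Theorem 2.6.** *Assume Conjecture 2.1 and let $s<1$. There are $\theta_0,c_0>0$, depending only on $K,d,\lambda$, with the following property. Let $\theta\le\theta_0$ and $\varepsilon>0$, and suppose that $L\to\infty$ with $(1+\varepsilon)LB\le\log n$.*

*(a) Every estimator $\hat z$ with running time $O(e^{c_0n})$ satisfies*
$$\mathbb P\{\mathcal L(\hat z,z)\le e^{-(1+\varepsilon)LB}\}\to0 .$$

*(b) Let an algorithm with running time $O(e^{c_0n})$ estimate $z_1$ from the graphs and $z_2,\dots,z_n$. Its error probability exceeds $e^{-(1+\varepsilon)LB}$ for all large $n$.*

*Proof.* See Appendix A.4. ∎

The error probabilities here can be as small as $1/n$, far below the accuracy of Lemmas 2.3 and 2.5. We therefore first tilt the model so that the neighborhoods of one node are ambiguous. In the grafted model, the tilt changes the trees and leaves the base layers typical. We then treat the estimator itself as a family of tests on the boundary nodes. Lemmas 2.4 and 2.5 show that it behaves as if it saw the boundary spins through a weak channel, and Lemma 2.2 shows that such a channel is useless.

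## 3 A Two-Stage Algorithm

### 3.1 Stage I: Initialization via Spectral Clustering

Let $L_0=\lceil\sqrt L\,\rceil$. Form the union of the first $L_0$ graphs, and delete the edges at nodes of degree above $2KdL_0$. Take the $K$ eigenvectors whose eigenvalues are largest in absolute value. Apply a constant-factor approximation of $K$-means to their rows, and call the resulting labeling $\tilde z$.

### 3.2 Stage II: Node-Wise Refinement via Belief Propagation

Fix a depth $t$. For every node $i$ and layer $\ell>L_0$, let $\tilde X_{i\ell}$ be the value of $X_t$ on the marked tree $\mathcal T_i(A^{(\ell)},\tilde z)$. To compute it, set $Y_v=0$ on the boundary and use
$$1+Y_v(a)\propto(1+\theta\chi_{\tilde z_v}(a))\prod_{w\text{ child of }v}(1+\lambda Y_w(a)),\qquad\sum_aY_v(a)=0 .$$
At the root, omit the first factor; the result is $\tilde X_{i\ell}$. Output
$$\hat z_i=\arg\max_{a\in[K]}\sum_{\ell>L_0}\log(1+\theta\tilde X_{i\ell}(a)).$$
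Both stages take polynomial time.

## 4 Performance of the Two-Stage Algorithm

### 4.1 Performance of the Refinement

**Theorem 4.1.** *Fix any admissible $K,d,\lambda,\theta$ and $\varepsilon\in(0,1)$, and choose $t$ with $B_t>(1-\varepsilon)B$. If $L\to\infty$ and $L=O(\log n)$, then, uniformly over balanced $z$,*
$$\mathbb P\{\mathcal L(\hat z,z)\le e^{-(1-\varepsilon)LB}\mid z\}\to1 .$$

*Proof.* See Appendix B.1. ∎

This bound is uniform in $z$, while Theorem 2.6 holds on average over $z$. Under the conditions of Theorem 2.6, $B$ is therefore the minimax exponent, in probability, of polynomial-time algorithms over balanced labelings.

**Remark.** For $K=2$ there is no gap. Yu and Polyanskiy [26] prove boundary irrelevance for binary symmetric broadcasting with a nontrivial symmetric survey. In our notation, this gives $\mathbb E|X_t^\Gamma-X_t|^2\to0$ for the identity channel and all $d,\lambda,\theta$. In Appendix A.4 one can then skip Step 3 and use the true boundary channel in Step 4. So for $K=2$, the conclusions of Theorem 2.6 hold for all estimators and all $d,\lambda,\theta$, without any conjecture.

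### 4.2 Improvement via Weak Recovery in Each Layer

**Theorem 4.2.** *Suppose that an algorithm with running time $\mathsf T(n)$ has loss at most $1-1/K-\varepsilon$ on $\mathrm{SBM}(d)$, with probability bounded away from zero along an infinite set $\mathcal N$ of values of $n$. Then, for every $\theta\in(0,1)$, there is an estimator with running time $\mathsf T(n)e^{o(n)}$ such that*
$$\mathbb P\{\mathcal L(\hat z,z)\le e^{-L\varepsilon^2\theta^2/9}\}\to1\quad\text{along }\mathcal N$$
*whenever $L\to\infty$ and $L=O(\log n)$.*

*Proof.* See Appendix B.2. ∎

### 4.3 Computational Optimality and the Gap

Consider the range
$$\frac{2K\log K}{(1+(K-1)\lambda)\log(1+(K-1)\lambda)+(K-1)(1-\lambda)\log(1-\lambda)}<d<\frac1{\lambda^2}. \tag{7}$$
Banks, Moore, Neeman and Netrapalli [5, Theorems 1 and 3] show that, under the left inequality, exhaustive search achieves loss at most $1-1/K-\varepsilon$ with high probability, for some $\varepsilon>0$. They also observe that the range is nonempty for $K\ge11$ and small positive $\lambda$, and for $K\ge5$ and $\lambda$ near $-1/(K-1)$.

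**Corollary 4.3** (the gap). *Assume (7). There are $C,\theta_0,c_0>0$, depending only on $K,d,\lambda$, such that the following hold for $\theta\le\theta_0$, $\beta>0$ and $L=\lfloor\beta\log n\rfloor$.*

1. *If $\beta\ge C\theta^{-2}$, exact recovery is possible in time $e^{O(n)}$.*
2. *If $\beta>B^{-1}\asymp\theta^{-4}$, exact recovery is possible in polynomial time.*
3. *If $\beta<B^{-1}$ and Conjecture 2.1 holds, every algorithm with running time $O(e^{c_0n})$ attains zero loss with probability $o(1)$.*

*Proof.* A loss below $1/n$ is zero. Part 1 follows from Theorem 4.2 with $C=10/\varepsilon^2$. Parts 2 and 3 follow from Theorems 4.1 and 2.6, respectively, with a sufficiently small $\varepsilon$. ∎

**Theorem 4.4** (equivalence). *Fix $K$ and $\lambda$. Conjecture 2.1 holds if and only if the following statement holds.*

*(E) For every $d<\lambda^{-2}$ there are $\theta_0,c_0>0$ such that, for all $\theta\le\theta_0$ and $0<\beta<B^{-1}$, every algorithm with running time $O(e^{c_0n})$ attains zero loss from $\lfloor\beta\log n\rfloor$ layers with probability $o(1)$.*

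*Proof.* The conjecture implies (E) by Theorem 2.6. Conversely, suppose that (E) holds and that the conjecture fails at some $d$ and $\varepsilon$. Then the hypothesis of Theorem 4.2 holds with $\mathsf T(n)=O(e^{c_0n/2})$. By (3), we may choose $\theta\le\theta_0$ and $\beta$ with $10\varepsilon^{-2}\theta^{-2}\le\beta<B^{-1}$. Theorem 4.2 gives exact recovery along a subsequence in time $e^{c_0n/2+o(n)}$, which contradicts (E). ∎

## 5 Discussion

Theorem 2.6 needs $\theta$ to be small for two reasons: the reduction guesses the side information, and Lemma 2.2 is a local stability statement. Whether $B$ is the best efficient exponent for all $\theta$ when $K\ge3$ remains open. In the range (7), we have only bounded the information-theoretic threshold from above.

## Appendix A Proofs of Lower Bounds

### A.1 Proof of Lemma 2.3

Let $z'$ be $z$ with $z_i$ replaced by $a$. An *outcome* consists of a subtree $S$ of the complete graph, rooted at $i$ and of depth at most $t$, a labeling $\sigma$, and a graph $A'$ on $[n]\setminus I$. Here $I$ is the interior of $S$.

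In the true model, the outcome occurs if the layer labels are $\sigma$, the edges meeting $I$ are exactly those of $S$, and the remaining graph is $A'$. In the grafted model, it occurs if $\phi$ maps $T$ injectively onto $S$, the spins on $I$ agree with $\sigma$, and $(\sigma^0,A^0)$ agrees with $(\sigma,A')$ outside $I$. In both models, an outcome determines the same graph and the same marked tree.

Call an outcome *typical* if $S$ has at most $n^{1/6}$ vertices and the class sizes of $\sigma$ are within $3n^{2/3}$ of $n/K$. In either model, a typical outcome has probability
$$(1+O(n^{-1/6}))\ e^{-d|I|}\ \mathbb P(A'\mid\sigma)\prod_{j}W_\theta(z'_j,\sigma_j)\prod_{uv\in S}\frac{dK}nW_\lambda(\sigma_u,\sigma_v).$$
In the true model, $e^{-d|I|}$ accounts for the absent edges meeting $I$, since the edge probabilities at each node sum to $d+O(n^{-1/3})$. In the grafted model, it comes from the Poisson offspring law, whose factorials cancel against the orderings of the children. Each non-root vertex takes its prescribed image with probability $(K/n)(1+O(n^{-1/3}))$, whatever the values of $\sigma^0$ on $I$. The marks and the root spin supply the factors $W_\theta$ on $I$.

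The grafted model produces a typical outcome with probability $1-O(n^{-1/6})$. Indeed, $T$ has bounded expected size, a tree with at most $n^{1/6}$ vertices has a collision with probability $O(n^{-2/3})$, and the class sizes concentrate by Hoeffding's inequality. This proves (i). For (ii), graft two independent trees at $i$ and $j$, and apply the same calculation with $S$ a forest of two disjoint trees. ∎

### A.2 Proof of Lemma 2.4

We first show how to amplify the success probability of a list.

**Lemma A.1.** *Let an algorithm map a graph from $\mathrm{SBM}(d)$ to a list in $[0,1]^n$. There is a second algorithm, with time and list size larger by a factor $e^{o(n)}$, for which the following holds. Let $R\subset\mathbb R^K$ and $\delta>0$. Suppose that, along a sequence of $n$, the first list contains an $x$ with $r(x)\in R$ with probability at least $\delta$. Then along that sequence, with probability $1-o(1)$, the second list contains an $x$ with $\operatorname{dist}(r(x),R)=o(1)$.*

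*Proof.* Draw $n$ independent random seeds. With each seed, run the first algorithm on every graph within $n^{2/3}$ edge changes of $A$, and merge the lists. This takes $e^{o(n)}$ runs.

With probability $1-o(1)$, some seed has conditional success probability at least $\delta/2$. Fix such a seed. Let $D$ be the distance from $(\sigma,A)$ to the set of pairs on which it succeeds, counting changed labels and changed edges.

Generate the edges by thresholding independent uniform variables $U_{ij}$. Resampling $U_{ij}$ changes $D$ by at most one, and only with probability $O(1/n)$. Resampling $\sigma_i$ changes $D$ by at most $1+\#\{j:U_{ij}\le Kd/n\}$, which has bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}D=O(n)$.

Since $\mathbb P(D=0)\ge\delta/2$, we have $\mathbb ED=O(\sqrt n)$. Hence $D\le n^{2/3}$ with probability $1-o(1)$. In that case, one of the runs succeeds for a labeling within $n^{2/3}$ changes of $\sigma$. These changes move $r(x)$ by $O(n^{-1/3})$. ∎

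Now suppose that the probability in Lemma 2.4 is at least $\delta>0$ along a subsequence. We contradict Conjecture 2.1, choosing $c$ at the end.

**Step 1: guessing the global labels.** Given $(\sigma,A)$, the density of $z$ with respect to the uniform law is $\prod_j(1+\theta\chi_{\sigma_j}(z_j))$. Its second moment is $(1+(K-1)\theta^2)^n\le e^{cn}$.

With probability at least $\delta/2$, the pair $(\sigma,A)$ has conditional success probability at least $\delta/2$. For such a pair, Cauchy–Schwarz shows that an independent uniform labeling, used in place of $z$, succeeds with probability at least $(\delta/2)^2e^{-cn}$. Try about $ne^{cn}$ such labelings, merge the lists, and apply Lemma A.1. From $A$ alone, in time $e^{2cn+o(n)}$, we obtain a list that with probability $1-o(1)$ contains an $x$ with $|r(x)|\ge\varepsilon-o(1)$.

**Step 2: selecting from the list.** Fix $d'>d$ with $d'\lambda^2<1$, and put $\Delta=d'-d$. Given a graph from $\mathrm{SBM}(d')$, assign each edge to $A$ with probability $d/d'$ and to $A'$ otherwise. Then $(\sigma,A)\sim\mathrm{SBM}(d)$. Compute the list from $A$, and score its members by
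$$Z(x)=\frac2{\Delta\lambda n}\sum_{i<j}\Big(A'_{ij}-\frac\Delta n\Big)x_ix_j .$$
Given $(\sigma,A)$, the entries of $A'$ are independent. They vanish on the edges of $A$, and elsewhere they have means $\frac\Delta n(1+\lambda\langle\chi_{\sigma_i},\chi_{\sigma_j}\rangle)+O(n^{-2})$. With high probability $A$ has at most $Kdn$ edges, and then
$$\mathbb E[Z(x)\mid\sigma,A]=|r(x)|^2+O(1/n).$$
By Bernstein's inequality, $\big|Z(x)-|r(x)|^2\big|>\varepsilon^2/4$ has conditional probability at most $2e^{-c_1n}$, where $c_1$ depends only on $K,d,d',\lambda,\varepsilon$. If $3c\le c_1$, a union bound covers the whole list. The member $x$ with the highest score then satisfies $|r(x)|^2\ge\varepsilon^2/2-o(1)$.

**Step 3: rounding.** Independently set $\hat\sigma_i=1$ with probability $x_i$, and $\hat\sigma_i=2$ otherwise. Let $r_a(x)$ and $r_b(x)$ be the largest and smallest coordinates of $r(x)$. The coordinates sum to zero, so $r_a(x)-r_b(x)\ge|r(x)|$. Matching $1$ with $a$ and $2$ with $b$, the proportion of correct labels is
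$$\frac1K+\frac{r_a(x)-r_b(x)}K+o_{\mathbb P}(1).$$
So along the subsequence, the loss is at most $1-1/K-\varepsilon/(2K)$ with probability $1-o(1)$. The total time is $O(e^{3cn})$.

Choose $3c$ below both $c_1$ and the constant of Conjecture 2.1 for $(d',\varepsilon/(2K))$. This choice depends on neither $\theta$ nor $\delta$, and it gives the contradiction. ∎

### A.3 Proof of Lemma 2.5

Add the all-ones vector to $H$, and let $\eta=1/\lceil n^{1/4}\rceil$. On $n\times K$ arrays, use the inner product $(f,g)=n^{-1}\sum_{j,a}f_j(a)g_j(a)$ and its norm. Let $\Pi$ be the projection onto the convex set of arrays whose rows are probability vectors. Let $g^0$ be the array with all entries $1/K$.

A *move* replaces $g$ by $\Pi(g+\eta f)$, where one column of $f$ equals $\pm h$ for some $h\in H$ and the other columns vanish. Enumerate the arrays reachable from $g^0$ in at most $\eta^{-2}$ moves, and let $\mathcal G$ consist of all their columns. This takes the stated time.

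Fix a balanced $\sigma$ and let $e_j(a)=\mathbf 1\{\sigma_j=a\}$. Starting from $g^0$, make a move with $(e-g,f)>\eta$ as long as one exists. Since $\|f\|\le1$ and $\Pi e=e$, each such move lowers $\|e-g\|^2$ by at least $\eta^2$. Initially $\|e-g^0\|^2<1$, so the process stops within $\eta^{-2}$ moves. The final array $g$ has its columns in $\mathcal G$ and satisfies
$$\Big|\frac1n\sum_jh_j(e_j(a)-g_j(a))\Big|\le\eta\quad(h\in H,\ a\in[K]),\qquad\|e-g\|\le\|e-g^0\|. \tag{8}$$

Define $\Gamma(a,j)=g_j(a)/\sum_ig_i(a)$. Applying (8) to the all-ones vector shows that the denominator is $n(1/K+O(\eta))$. The first part of (8) now gives (5).

Under a uniform input, the output $j$ has probability $(1+O(\eta))/n$, and the posterior of $a$ is $g_j(a)(1+O(\eta))$. Hence $\mathcal I(\Gamma)=K\|g-g^0\|^2+O(\eta)$. Writing $g(a)$ for the $a$-th column, the second part of (8) gives
$$\|g-g^0\|^2\le2(g-g^0,e-g^0)=\frac2K\sum_ar_a(g(a))\le2\sqrt K\max_{x\in\mathcal G}|r(x)| .$$
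This proves (6). ∎

### A.4 Proof of Theorem 2.6

Take $\varepsilon_0,\theta_1,\kappa$ from Lemma 2.2. Let $c$ be the constant of Lemma 2.4 for the correlation level $\varepsilon_0/(3K^{3/2})$. Set
$$c_0=c/2,\qquad\theta_0=\min\{\theta_1,\ 1/2,\ \sqrt{c/K}\}.$$
Put
$$m=ne^{-(1+\varepsilon)LB},\qquad\gamma=B\min\{\varepsilon/2,\ 1/8\},\qquad k=\lceil\log^2n\rceil .$$
Then $1\le m=o(n)$ and $L=O(\log n)$. Suppose that (a) or (b) fails. All limits below are along a subsequence that witnesses the failure.

**Step 1: reduction to one node.** We construct a rule $\psi\in\{0,1,\dots,K\}$, where $0$ means abstention. It is computed from the graphs, $z_2,\dots,z_n$ and a random seed $\omega$, in time $e^{c_0n+o(n)}$. We also find a constant $\delta>0$ and an event $E$, invariant under permutations of the nodes, such that
$$\mathbb P(E)\ge\delta,\qquad\psi\ne0\text{ on }E,\qquad\mathbb P(\psi\notin\{0,z_1\})\le3m/n. \tag{9}$$

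If (b) fails, let $\psi$ be the given algorithm and $E$ the sure event.

If (a) fails, permute the nodes at random before running $\hat z$, so that the joint law of the model and $\hat z$ is exchangeable. Let $E$ be the event that $z$ is balanced and $\mathcal L(\hat z,z)\le m/n$. For each $i$, set $\psi_i=\pi(\hat z_i)$ if there is a unique permutation $\pi$ of $[K]$ for which $\pi\circ\hat z$ and $z$ differ on at most $m$ nodes other than $i$. Otherwise set $\psi_i=0$.

For balanced $z$ and large $n$, at most one permutation gives at most $m+1$ disagreements. So every $\psi_i$ is nonzero on $E$. Also, for balanced $z$, at most $m+1$ nodes have $\psi_i\notin\{0,z_i\}$. By exchangeability, $\psi=\psi_1$ satisfies (9).

**Step 2: tilting.** Fix a depth $t$, to be chosen in Step 4 in terms of $\gamma$ and $\delta$. Let $X_{i\ell}$ be the value of $X_t$ on $\mathcal T_i(A^{(\ell)},z)$, and put
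$$\Lambda_i=\sum_{\ell}\log\frac{1+\theta X_{i\ell}(1)}{1+\theta X_{i\ell}(2)} .$$
Let $F_i$ be the event that $|\Lambda_i|\le\gamma L$ and that the $L$ trees at $i$ have at most $k$ vertices in total. Write $F=F_1$ and $\mathbb P_a=\mathbb P(\cdot\mid z_1=a)$. Define two finite measures by
$$dQ_1=e^{LB_t-\Lambda_1/2}\,d\mathbb P_1,\qquad dQ_2=e^{LB_t+\Lambda_1/2}\,d\mathbb P_2 .$$

Define $\tilde Q_a$ by applying the same tilt to the following grafted model. Draw the *base*
$$\mathcal B=\big(z,\ \omega,\ (\sigma^{0,\ell},A^{0,\ell})_{\ell\le L}\big)$$
from the model (1), with an independent seed. In each layer, graft at node 1 an independent tree with root mark $a$. The tilt and the event $F$ are evaluated on these trees, and $\psi$ is evaluated on the grafted graphs.

By (4), $\tilde Q_a$ is a probability measure. Under it, the base keeps its original law. The marked trees are independent of the base and of each other, and for both values of $a$ they have the law $\nu_*$ given by
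$$\frac{d\nu_*}{d\nu}=e^{B_t}\sqrt{(1+\theta X_t(1))(1+\theta X_t(2))}.$$
Under $\nu_*$, the summands of $\Lambda_1$ are bounded and symmetric, and the tree has bounded expected size. Therefore $\tilde Q_a(F)\to1$.

The tilt is a product of bounded factors, one for each layer. Given balanced $z$, Lemma 2.3(i) shows that the tilted laws of one layer differ by $O(n^{-1/6})$. Their $L$-fold products differ by at most $(1+O(n^{-1/6}))^L-1$. Unbalanced $z$ contribute at most $e^{O(L)-\Omega(n^{1/3})}$. Hence
$$|Q_a(\cdot)-\tilde Q_a(\cdot)|=O(n^{-1/7})\quad\text{on events determined by }\psi\text{ and }F. \tag{10}$$

Next we show that the tilt does not destroy $E$. Let
$$w_i=K\mathbf 1\{z_i=1\}\,e^{LB_t-\Lambda_i/2}\,\mathbf 1_{F_i}.$$
Then $\mathbb Ew_i=Q_1(F)\to1$ and $w_i\le Ke^{LB+\gamma L/2}=o(n)$, so $\mathbb Ew_i^2=o(n)$. For $i\ne j$, drop the indicators of $F_i$ and $F_j$, and apply Lemma 2.3(ii) in each layer. This gives
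$$\mathbb Ew_iw_j\le e^{2LB_t}\big(e^{-2B_t}+O(n^{-1/6})\big)^L+o(1)=1+o(1).$$
Thus $\bar w=n^{-1}\sum_iw_i\to1$ in mean square. By exchangeability,
$$Q_1(E\cap F)=\mathbb E[w_1\mathbf 1_E]=\mathbb E[\bar w\mathbf 1_E]\ge\delta-o(1).$$

On $F$ we have $dQ_a/d\mathbb P_a\le e^{LB+\gamma L/2}$. So (9) yields
$$Q_a(F,\ \psi\notin\{0,a\})\le3Ke^{-\varepsilon LB+\gamma L/2}\le3Ke^{-3\gamma L/2}.$$
Also $n^{-1/7}\le e^{-LB/7}=o(e^{-\gamma L})$. Combining the last two displays with (10) and the fact that $\psi\neq0$ on $E$, we get
$$\tilde Q_1(F,\psi=1)\ge\delta-o(1),\qquad\tilde Q_2(F,\psi=1)=o(e^{-\gamma L}). \tag{11}$$

**Step 3: replacing the boundary channel.** Given the base, $\psi$ is a function of the unmarked trees $T_\ell$ and the maps $\phi_\ell$. Choose any $L$ trees of depth at most $t$ with at most $k$ vertices in total. Choose one boundary vertex $v$, and fix arbitrary images for all other non-root vertices. Then define
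$$h_j=\mathbf 1\{\psi=1\text{ when }v\text{ is mapped to }j\},\qquad j\in[n].$$
Let $H$ be the set of all vectors $h$ obtained in this way. There are $n^{O(k)}$ choices, so $H$ can be computed from $z$, $\omega$ and the base graphs in time $e^{c_0n+o(n)}$. The same is true of the list $\mathcal G$ of Lemma 2.5.

For each $\ell$, let $\Gamma_\ell$ be the channel that Lemma 2.5 provides for $H$ and $\sigma^{0,\ell}$. If $\sigma^{0,\ell}$ is unbalanced, let $\Gamma_\ell$ output a uniform node. These channels depend only on the base.

We claim that
$$\frac1L\sum_\ell\mathbb P\{\mathcal I(\Gamma_\ell)>\varepsilon_0\}\to0. \tag{12}$$
Consider the algorithm that receives $z$ and one layer $A$, places $A$ at a uniform position $\ell$, samples $\omega$, samples the other layers from $z$, and outputs $\mathcal G$. It reproduces the law of the base and runs in time $O(e^{cn})$. Lemma 2.4 and (6) give (12).

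Define $R_a$ in the same way as $\tilde Q_a$, except that each boundary vertex $v$ of layer $\ell$ draws its image from $\Gamma_\ell(\tau_v,\cdot)$. Condition on a base in which all $\sigma^{0,\ell}$ are balanced, and on trees, spins and marks that satisfy $F$. The images are then independent, and we change their laws one at a time. With the other images fixed, $\mathbf 1\{\psi=1\}$ is a member of $H$ as a function of the remaining image. By (5), each change alters its expectation by $O(n^{-1/4})$.

The total change is $O(kn^{-1/4})=o(e^{-\gamma L})$, and unbalanced bases contribute at most $Le^{-\Omega(n^{1/3})}$. Hence (11) becomes
$$R_1(F,\psi=1)\ge\delta-o(1),\qquad R_2(F,\psi=1)=o(e^{-\gamma L}). \tag{13}$$

**Step 4: comparing the simulated laws.** Both $F$ and $\psi$ are functions of $\mathcal O=(\mathcal B,(\mathcal T_\ell,\phi_\ell)_{\ell\le L})$. Given the base, the pairs $(\mathcal T_\ell,\phi_\ell)$ are independent under $R_a$.

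Write $X_\ell$ and $X'_\ell$ for $X_t$ and $X_t^{\Gamma_\ell}$ in layer $\ell$, where the channel outputs are the boundary images. Given the marks, the interior images carry no information about the spins. As reference measure for $(\mathcal T_\ell,\phi_\ell)$, take its law with boundary channel $\Gamma_\ell$, with no tilt and no conditioning on the root mark. Its density under $R_a$ is
$$e^{B_t}\sqrt{\frac{1+\theta X_\ell(3-a)}{1+\theta X_\ell(a)}}\ \big(1+\theta X'_\ell(a)\big),\qquad a=1,2 .$$
All the quantities $1+\theta X_\ell(b)$ and $1+\theta X'_\ell(b)$ lie in $[1/2,K]$, and $e^{B_t}\le2$. So this density is bounded by a constant depending only on $K$. The log-likelihood ratio $J$ of $\mathcal O$ under $R_1$ against $R_2$ satisfies
$$|J|=\bigg|\sum_\ell\Big[\log\frac{1+\theta X'_\ell(1)}{1+\theta X_\ell(1)}-\log\frac{1+\theta X'_\ell(2)}{1+\theta X_\ell(2)}\Big]\bigg|\le C_K\sum_\ell|X'_\ell-X_\ell| .$$

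Take expectations term by term, using the density bound in that layer alone. Lemma 2.2 applies to the layers with $\mathcal I(\Gamma_\ell)\le\varepsilon_0$, and the other layers contribute $o(L)$ by (12). Thus
$$\mathbb E_{R_1}|J|\le C'_KL\big(\kappa^{t/2}+o(1)\big),$$
where $C'_K$ does not depend on $t$. Choose $t$ with $C'_K\kappa^{t/2}\le\gamma\delta/2$. By Markov's inequality, $R_1(J>\gamma L)\le\delta/2+o(1)$. Therefore
$$R_2(F,\psi=1)\ge e^{-\gamma L}R_1(F,\ \psi=1,\ J\le\gamma L)\ge e^{-\gamma L}\big(\delta/2-o(1)\big).$$
This contradicts (13). ∎

## Appendix B Proofs of Upper Bounds

### B.1 Proof of Theorem 4.1

**Stage I.** Fix a balanced $z$ and let $D=KdL_0$. Given the layer labels, the union graph has independent edges with probabilities
$$P_{ij}=\frac dn\sum_{\ell\le L_0}\big(1+\lambda\langle\chi_{\sigma_i^{(\ell)}},\chi_{\sigma_j^{(\ell)}}\rangle\big)+O(L_0^2/n^2),\qquad P_{ij}\le D/n .$$
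Let $M_{ij}=\frac{dL_0}n(1+\lambda\theta^2\chi_{z_i}(z_j))$. For $i\ne j$, this is the mean of the leading term above. Independence of the layers gives $\mathbb E\|P-M\|_F^2=O(L_0)$.

We use the following consequence of [16, Theorem 1.1]. Suppose that a graph has independent edges with probabilities $P_{ij}\le D/n$. With probability at least $1-1/n$, whenever deleting the edges at no more than $10n/D$ nodes leaves maximum degree at most $2D$, the resulting adjacency matrix is within $O(\sqrt D)$ of $P$ in operator norm.

A node has degree above $2D$ with probability at most $e^{-D/3}$. Since $D\to\infty$, with high probability there are at most $10n/D$ such nodes. The trimmed matrix $\bar A$ therefore satisfies $\|\bar A-M\|=O_{\mathbb P}(\sqrt{L_0})$.

The matrix $M$ is block constant and has rank $K$, and its nonzero eigenvalues are of order $L_0$ in absolute value. For balanced classes, the eigenvector perturbation and approximate $K$-means bounds of [17, Lemmas 5.1 and 5.3] give
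$$\mathcal L(\tilde z,z)=O\big(\|\bar A-M\|^2/L_0^2\big)=o_{\mathbb P}(1). \tag{14}$$

**Stage II.** Condition also on a labeling $\tilde z$ with $o(n)$ mistakes, and name its labels to match $z$. The layers $\ell>L_0$ remain independent, with their original law given $z$.

By counting paths, the probability that a layer has a misclassified node $j\ne i$ within distance $t$ of $i$ is at most $\mathcal L(\tilde z,z)\sum_{h\le t}(Kd)^h=o(1)$. Lemma 2.3 and (4) then give, uniformly in $i$ and $b\ne z_i$,
$$\mathbb E\sqrt{\frac{1+\theta\tilde X_{i\ell}(b)}{1+\theta\tilde X_{i\ell}(z_i)}}=e^{-B_t}+o(1).$$
By the Chernoff bound, $\mathbb P(\hat z_i\ne z_i\mid z,\tilde z)\le K(e^{-B_t}+o(1))^{L-L_0}$. Since $B_t>(1-\varepsilon)B$ and $L_0=o(L)$, Markov's inequality completes the proof. ∎

### B.2 Proof of Theorem 4.2

**A list for each layer.** Suppose that $\hat\sigma$ has loss at most $1-1/K-\varepsilon$, attained by the permutation $\pi$. Let $x^b$ be the indicator vector of its class $b$. Then $\sum_br_{\pi(b)}(x^b)\ge K\varepsilon$. So one of these vectors has a coordinate $r_a(x)\ge\varepsilon$, and it also has a coordinate $r_b(x)\le0$.

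The law of $(\sigma,A)$ is unchanged when the values of $\sigma$ are permuted. Hence, for every ordered pair $a\ne b$, the $K$ indicator vectors include one with $r_a-r_b\ge\varepsilon$ with probability bounded away from zero along $\mathcal N$. Lemma A.1 gives, for each layer, a list $\mathcal X_\ell$ of size $e^{o(n)}$ such that, with high probability,
$$\max_{x\in\mathcal X_\ell}\big(r_a(x)-r_b(x)\big)\ge\varepsilon-o(1)\quad\text{for all }a\ne b. \tag{15}$$
Before computing each list, permute the nodes independently at random, and undo the permutation afterwards. Given $z$, the law of the ordered list is then invariant under the node permutations that preserve $z$.

**Voting.** Compute $\tilde z$ from the first $L_0$ layers as in Stage I. By (14) it has $o_{\mathbb P}(n)$ mistakes, and for the analysis we name its labels to match $z$. Split the nodes into two groups by independent fair coins $\xi_j\in\{0,1\}$. Let $\mu_a^u(x)$ be the average of $x$ over $\{j:\xi_j=u,\ z_j=a\}$. Define $\tilde\mu_a^u(x)$ in the same way with $\tilde z$ in place of $z$. Empty averages are zero.

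For a node $i$ with $\xi_i=u$, a pair $a<b$ and a layer $\ell>L_0$, let $x$ be the first member of $\mathcal X_\ell$ that maximizes $\tilde\mu_a^{1-u}-\tilde\mu_b^{1-u}$. The layer casts the vote
$$V_{i\ell}=x_i-\tfrac12\big(\tilde\mu_a^{1-u}(x)+\tilde\mu_b^{1-u}(x)\big)\in[-1,1].$$
Say that $a$ beats $b$ if $\sum_{\ell>L_0} V_{i\ell}>0$, and that $b$ beats $a$ otherwise. Let $\hat z_i$ be the label that beats all others, or an arbitrary label if there is none.

**Analysis.** Given $\sigma^{(\ell)}$ and $\mathcal X_\ell$, the pairs $(z_j,\xi_j)$ are independent, with $z_j\sim W_\theta(\sigma_j^{(\ell)},\cdot)$. Hoeffding's inequality and a union bound over the list show that, uniformly in $x\in\mathcal X_\ell$,
$$\mu_a^u(x)=\frac1n\sum_jx_j+\theta r_a(x)+o_{\mathbb P}(1). \tag{16}$$
The same holds for $\tilde\mu^u_a(x)$, because $\tilde z$ has $o_{\mathbb P}(n)$ mistakes.

Now condition on $\Xi=(z,\tilde z,\xi)$. The votes are independent and identically distributed over $\ell$. The selection of $x$ uses only coordinates in the other group, so the law of $V_{i\ell}$ depends on $i$ only through $(z_i,\xi_i)$. Averaging over the nodes with the same values gives
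$$\mathbb E[V_{i\ell}\mid\Xi]=\mathbb E\Big[\mu^u_{z_i}(x)-\tfrac12\big(\tilde\mu_a^{1-u}(x)+\tilde\mu_b^{1-u}(x)\big)\ \Big|\ \Xi\Big].$$
All terms are bounded. By (15) and (16), this conditional mean is at least $\theta\varepsilon/2-o_{\mathbb P}(1)$ if $z_i=a$, and at most $-\theta\varepsilon/2+o_{\mathbb P}(1)$ if $z_i=b$. Hoeffding's inequality gives, with high probability over $\Xi$ and for all $i$,
$$\mathbb P(\hat z_i\ne z_i\mid\Xi)\le K\exp\{-(1-o(1))L\varepsilon^2\theta^2/8\}.$$
Markov's inequality completes the proof. ∎
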